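\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\y}{\mathbf{y}_n}

\title{Conditional Dirichlet Processes with Small Total Mass\\ and Minimal Quadrature Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find the limit of the Dirichlet process conditioned on its moments as the total mass $A$ tends to zero. We first construct the process given $k$ moments for every $A$, by replacing the first atom of the stick-breaking series with a quadrature rule and attaching an explicit weight. It follows that the joint density of the moments is of exact order $A^{\lfloor k/2\rfloor}$, and that the conditional process converges to the Gauss rule for odd $k$ and to a random Radau rule for even $k$. This identifies the limiting posterior of the moment model under any prior density that charges the convex hull of the data. For general smooth moment functions on a box, the exponent of $A$ is one less than the smallest number of atoms that can reproduce the moments. This number can vary with the parameter, and the posterior then favors the values that need the most atoms. For the first, second and fourth moments on an interval, the limiting posterior can exclude a fixed neighborhood of the truth for all large samples, even when the base distribution is the true one. As a byproduct, we obtain the prior on the moments that is implicit in the Bayesian bootstrap.
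\end{abstract}

\section{Introduction}

The Dirichlet process $\D_\alpha$ \citep{ferguson} is governed by a base distribution $\bar\alpha$ and a total mass $A$, where $\alpha=A\bar\alpha$. Letting $A\to0$ is the customary way to make it noninformative. The prior then degenerates to a point mass at a random location \citep{st}, while the posterior forgets $\bar\alpha$ and becomes the Bayesian bootstrap \citep{rubin}.

In this paper, we ask what becomes of these two facts when the process is conditioned on its moments. A point mass cannot have a prescribed positive variance, so the process has to degenerate in some other way. The question arises from the functional condition model of \citet{lee}, whose basic form is
\begin{equation}\label{eq:model}
\theta\sim\pi,\qquad F\mid\theta\sim\D_\alpha(dF\mid g(F)=\theta),\qquad y_1,\dots,y_n\mid F\stackrel{i.i.d.}{\sim}F .
\end{equation}
The second distribution is called the conditional Dirichlet process (cDP). Let $h(\cdot\,;\beta)$ be the density of $g(F)$ under $\D_\beta$, and let $F_n$ be the empirical distribution of $\y=(y_1,\dots,y_n)$. \citet{lee} show that the posterior density of $\theta$ is
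\begin{equation}\label{eq:post}
\pi_A(\theta\mid\y)\propto L_A(\theta)\pi(\theta),\qquad L_A(\theta)=\frac{h(\theta;\alpha+nF_n)}{h(\theta;\alpha)} .
\end{equation}
They obtain its limit as $A\to0$ under three conditions. Their condition (B1) is convergence of the numerator. Condition (B2) asks that the denominator, divided by a function of $A$ alone, converge to a positive function $\bar h(\theta)$, and (B3) is a domination condition. They verify these conditions for quantiles, where the denominator is a finite-dimensional Dirichlet density. For moments, the conditions are not checked and $\bar h$ is not identified. The only limit given there is for $\pi=h(\cdot\,;\alpha)$, a choice that undoes the conditioning.

Priors of the form \eqref{eq:model} were introduced as marginally specified priors by \citet{khd}, who approximate the denominator by simulation. \citet{bss} treat moment conditions on a finite support. The limit of the numerator is known: \citet{gasparini} showed that it is a multivariate B-spline.

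Less is known about the denominator. \citet{cr} found the distribution of a single mean. Inversion formulas are given by \citet{rgd} for vectors of means and by \citet{df} for the mean and variance jointly. \citet{ntt} represent three special families of Dirichlet processes by explicit random Jacobi matrices; their base distributions change with $A$. For small $A$, \citet{feng} proved a large deviation principle for the ranked weights, in which each additional atom costs a factor $A$ on the logarithmic scale. To our knowledge, neither the asymptotics of $h(\theta;\alpha)$ for several moments nor the limit of the cDP has been obtained for a general base distribution.

We obtain both. For the first $k$ power moments we give an exact formula for the cDP that extends continuously to $A=0$. It shows that the limit is a quadrature rule with $\lfloor k/2\rfloor+1$ nodes, and it leads to the limiting posterior. For general moment functions we show that the order of $h(\theta;\alpha)$ is determined by the Carath\'eodory number of $\theta$. Condition (B2) fails whenever this number takes two values on sets of positive measure, and the limiting posterior can then be inconsistent.

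Several of our tools are classical. Lemma \ref{lem:palm} is a form of the frequency spectrum of \citet{watterson}. The change of variables from quadrature rules to moments goes back to \citet{ks}, and a closely related one underlies the matrix models of \citet{de}. For Carath\'eodory numbers and the use of Sard's theorem in moment problems, see \citet{dds}.

Section \ref{sec:cdp} constructs the cDP given power moments. Section \ref{sec:limit} presents the limit theorems. Section \ref{sec:appl} applies them to the four-moment model and to a model that omits the third moment. The proofs are in the supplementary material that follows the references.

\section{The Conditional Dirichlet Process Given Moments}\label{sec:cdp}

We begin with notation used throughout. The base distribution $\bar\alpha$ is nonatomic, and $g(F)=\int\phi\,dF$ for a function $\phi:\X\to\R^k$. We use the same notation when $F$ is a finite measure. Let $T_1<T_2<\cdots$ be the arrival times of a unit rate Poisson process. Let $X,z_1,z_2,\dots$ be i.i.d.\ from $\bar\alpha$ and independent of these times. Define
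\begin{equation}\label{eq:N}
N_A=\sum_{j\ge1}\big(e^{-T_j/A}-e^{-T_{j+1}/A}\big)\delta_{z_j},\qquad R=N_A(\X)=e^{-T_1/A},\qquad N_0=0 .
\end{equation}
This is the series of \citet{sethuraman} with its first term deleted. For $A>0$, the variables $R\sim\mathrm{Beta}(A,1)$ and $N_A/R\sim\D_\alpha$ are independent.

For $r\ge1$, let $\Lambda_r$ be the image of the $\sigma$-finite measure
\[
\frac1{r!}\,\frac{du_1\cdots du_{r-1}}{u_1\cdots u_r}\prod_{i=1}^r\bar\alpha(dx_i),\qquad u_i>0,\quad u_1+\dots+u_r=1,
\]
under the map $(u,x)\mapsto G=\sum_iu_i\delta_{x_i}$.

\begin{lemma}\label{lem:palm}
Let $F=\sum_jw_j\delta_{x_j}\sim\D_\alpha$ and $F_I=\sum_{i\in I}w_i\delta_{x_i}$. For every $r\ge1$ and measurable $\Phi\ge0$,
\[
\E\sum_{|I|=r}\Phi(F_I,F-F_I)=A^{r-1}\int\E\Big[\frac{\Phi((1-R)G,N_A)}{1-R}\Big]\Lambda_r(dG).
\]
\end{lemma}

In the rest of this section we make the following assumption.

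\medskip\noindent
{\bf M1} $\X=\R$ and $\phi(x)=(x,\dots,x^k)$. The distribution $\bar\alpha$ has a bounded, continuous and positive density $a$, and $\int\log(1+|x|)\,a(x)\,dx<\infty$.
\medskip

The logarithmic condition is the one under which the moments of $F\sim\D_\alpha$ are finite \citep{ft}. Normal, Student and Cauchy base distributions all satisfy {\bf M1}.

Under {\bf M1} we set $r=\lfloor k/2\rfloor+1$, so that $k$ is $2r-1$ or $2r-2$. For $c=(c_0,\dots,c_k)$, let $H_j(c)=\det(c_{i+l})_{0\le i,l<j}$, and call $c$ \emph{admissible} if $H_1(c),\dots,H_r(c)$ are positive. We identify $\theta\in\R^k$ with $(1,\theta)$ and write $\Theta$ for the open set of admissible $\theta$. Under $\D_\alpha$, we have $g(F)\in\Theta$ almost surely.

A positive measure with admissible moments $c$ has at least $r$ support points. Those with exactly $r$ are as follows \citep[Chapter 1]{akhiezer}. If $k$ is odd, there is exactly one, the \emph{Gauss rule} of $c$. If $k$ is even, then for all but $r-1$ values of $x\in\R$ there is exactly one with an atom at $x$. We call it the \emph{Radau rule} of $c$ through $x$. The atoms of a rule are called its nodes.

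Fix $\theta\in\Theta$ and $A\ge0$. The moments that $N_A$ leaves unaccounted for are
\begin{equation}\label{eq:c}
c=(1,\theta)-(R,g(N_A)).
\end{equation}
If $c$ is admissible, let $G_c$ be its Gauss rule when $k$ is odd, and its Radau rule through $X$ when $k$ is even. Denote the nodes by $x_1,\dots,x_r$, with $x_r=X$ in the even case. Define
\begin{equation}\label{eq:W}
F_{\theta,A}=G_c+N_A,\qquad
W_{\theta,A}=\frac1{Q(F_{\theta,A})}\times
\begin{cases}
\prod_{i=1}^ra(x_i),&k\text{ odd},\\[4pt]
\dfrac{H_r(c)}{H_{r-1}(c)}\prod_{i=1}^{r-1}a(x_i),&k\text{ even}.
\end{cases}
\end{equation}
Here, with $\Delta$ the Vandermonde determinant,
\[
Q\Big(\sum_jw_j\delta_{x_j}\Big)=\sum_{|I|=r}\Delta(x_I)^4\prod_{i\in I}w_i^2 ,
\]
and the atoms of $G_c$ and $N_A$ are listed separately even if their locations coincide. If $G_c$ is not defined, we set $W_{\theta,A}=0$.

Recall that finite measures $\D_{\alpha,\theta}$, measurable in $\theta$, form a disintegration of $\D_\alpha$ if $\D_{\alpha,\theta}$ is carried by $\{g(F)=\theta\}$ and $\D_\alpha=\int\D_{\alpha,\theta}\,d\theta$ \citep{cp}. The total mass of $\D_{\alpha,\theta}$ is $h(\theta;\alpha)$, and its normalization is the cDP.

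\begin{theorem}[construction]\label{thm:rep}
Suppose {\bf M1} holds.
\begin{enumerate}
\item[(i)] For every $A>0$, the measures
\[
\D_{\alpha,\theta}(\cdot)=A^{r-1}\,\E\big[W_{\theta,A}\,I(F_{\theta,A}\in\cdot)\big],\qquad\theta\in\Theta,
\]
form a disintegration of $\D_\alpha$. In particular, $h(\theta;\alpha)=A^{r-1}\E W_{\theta,A}$.
\item[(ii)] On each compact subset of $\Theta\times[0,\infty)$, the weights $W_{\theta,A}$ are bounded by a single random variable with finite moments of all orders.
\item[(iii)] For every bounded, weakly continuous $\Psi$, the function $(\theta,A)\mapsto\E[W_{\theta,A}\Psi(F_{\theta,A})]$ is continuous on $\Theta\times[0,\infty)$. Moreover, $\E W_{\theta,A}>0$.
\end{enumerate}
\end{theorem}

A disintegration is determined only for almost every $\theta$. By (iii), the density has a continuous positive version on $\Theta$, and the cDP has a weakly continuous version. These versions are unique, and we use them whenever {\bf M1} holds.

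\begin{example}
For $k=1$, the Gauss rule is one atom of mass $1-R$, and
\[
h(\theta;\alpha)=\E\Big[a\Big(\frac{\theta-g(N_A)}{1-R}\Big)\Big/\sum_jw_j^2\Big],
\]
where the $w_j$ are all the stick-breaking weights, including $1-R$. Let $a$ be the standard Cauchy density. Given the weights, $g(N_A)$ is Cauchy with scale $R$, so the numerator has conditional mean $(1-R)a(\theta)$. Since $1-R$ is a size-biased pick from the weights, $\E[(1-R)/\sum_jw_j^2]=1$. We recover the identity $h(\cdot\,;\alpha)=a$ of \citet{yamato}.
\end{example}

\section{The Limit as the Total Mass Tends to Zero}\label{sec:limit}

\subsection{The prior for power moments}

At $A=0$ the measure $F_{\theta,A}$ is a quadrature rule of $\theta$ itself, and $Q(F_{\theta,0})=H_r(\theta)^2$. The next result is therefore immediate from Theorem \ref{thm:rep}.

\begin{theorem}[limit of the cDP]\label{thm:limit}
Suppose {\bf M1} holds. As $A\to0$,
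\[
A^{-\lfloor k/2\rfloor}h(\theta;\alpha)\longrightarrow\bar h(\theta)
\]
uniformly on compact subsets of $\Theta$, where $\bar h$ is continuous and positive. For every $\theta\in\Theta$, the following hold.
\begin{enumerate}
\item[(i)] If $k$ is odd, the cDP converges weakly to the point mass at the Gauss rule of $\theta$. With $x_1,\dots,x_r$ its nodes,
\[
\bar h(\theta)=\frac{a(x_1)\cdots a(x_r)}{H_r(\theta)^2}.
\]
\item[(ii)] If $k$ is even, let $\omega_\theta(x)$ be the product of $a$ over the $r$ nodes of the Radau rule of $\theta$ through $x$. The cDP converges weakly to the law of the Radau rule through a random point with density proportional to $\omega_\theta$, and
\[
\bar h(\theta)=\frac{\int\omega_\theta(x)\,dx}{H_r(\theta)H_{r-1}(\theta)}.
\]
\end{enumerate}
\end{theorem}

Thus (B2) holds for power moments. For odd $k$ the limiting prior given $\theta$ does not depend on $\bar\alpha$, although $\bar h$ does.

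\subsection{The posterior for power moments}

Let $C_n$ be the convex hull of $\phi(y_1),\dots,\phi(y_n)$. When $C_n$ has nonempty interior, let $b_n=h(\cdot\,;nF_n)$ be the Bayesian bootstrap density of $g(F)$. It is the density of a linear image of the uniform distribution on a simplex, and so is log-concave. Hence $b_n$ is bounded, vanishes outside $C_n$, and is positive and continuous in the interior of $C_n$.

\begin{theorem}[limit of the posterior]\label{thm:post}
Suppose {\bf M1} holds and the data contain at least $2r$ distinct values. Then $A^{r-1}L_A$ is essentially bounded on $\Theta$, uniformly in $A\le1$. For every prior density $\pi$ on $\Theta$ with $\int_{C_n}\pi>0$, the posterior \eqref{eq:post} converges in total variation, as $A\to0$, to
\begin{equation}\label{eq:limitpost}
\pi_0(\theta\mid\y)\propto\frac{b_n(\theta)}{\bar h(\theta)}\,\pi(\theta).
\end{equation}
\end{theorem}

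The first assertion gives (B3) with no comparison between the tails of $\pi$ and those of $a$. Formally, \eqref{eq:limitpost} is the Bayesian bootstrap when $\pi\propto\bar h$. We may therefore regard $\bar h$ as the prior on the moments, possibly improper, that is implicit in the Bayesian bootstrap. It takes a universal form when the base distribution is diffuse.

\begin{corollary}\label{cor:diffuse}
Suppose {\bf M1} holds, and let $\bar h_s$ correspond to the base density $a(x/s)/s$. For every $\theta\in\Theta$, as $s\to\infty$,
\[
\Big(\frac s{a(0)}\Big)^{\lceil k/2\rceil}\bar h_s(\theta)\longrightarrow
\begin{cases}H_r(\theta)^{-2},&k\text{ odd},\\ \{H_r(\theta)H_{r-1}(\theta)\}^{-1},&k\text{ even}.\end{cases}
\]
In terms of the mean $\mu$, standard deviation $\sigma$, skewness $\gamma$ and kurtosis $\kappa$, the limiting measures for $k=1,2,3,4$ are proportional to
\[
d\mu,\qquad\frac{d\mu\,d\sigma}{\sigma},\qquad d\mu\,d\sigma\,d\gamma,\qquad\frac{d\mu\,d\sigma\,d\gamma\,d\kappa}{\kappa-\gamma^2-1}.
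\]
\end{corollary}

For $k=2$ this is the prior that Jeffreys recommended for a location and a scale.

\subsection{General moment functions}

We now allow multivariate observations and arbitrary smooth moment functions.

\medskip\noindent
{\bf M2} $\X$ is a compact box in $\R^d$. The function $\phi$ is $C^\infty$ on a neighborhood of $\X$, and $\phi(\X)$ is not contained in an affine hyperplane. The density of $\bar\alpha$ exists and is continuous and positive in the interior of $\X$.
\medskip

Let $S_r$ be the compact set of convex combinations of $r$ points of $\phi(\X)$, with $S_0=\emptyset$. The parameter space is the convex hull $K=S_{k+1}$. The \emph{rank}, or Carath\'eodory number, of $\theta\in K$ is the least $r$ with $\theta\in S_r$. It is the number of nodes in a minimal positive cubature rule with moments $\theta$.

\begin{theorem}[limit of the cDP]\label{thm:rank}
Suppose {\bf M2} holds. Then $g(F)$ has a density, and there is a compact null set $Z$ such that the sets $O_r=S_r\setminus(S_{r-1}\cup Z)$ are open and have the following properties.
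\begin{enumerate}
\item[(i)] The restriction of $\Lambda_r$ to $\{g(G)\in O_r\}$ has a disintegration $\{\Lambda_{r,\theta}\}$ with respect to Lebesgue measure. Its total mass $\rho_r(\theta)$ is positive and finite almost everywhere on $O_r$.
\item[(ii)] For every compact $U\subset O_r$ and bounded, weakly continuous $\Psi$,
\[
\int_U\Big|A^{1-r}\int\Psi\,d\D_{\alpha,\theta}-\int\Psi\,d\Lambda_{r,\theta}\Big|\,d\theta\longrightarrow0\qquad\text{as }A\to0 .
\]
In particular, $A^{1-r}h(\cdot\,;\alpha)\to\rho_r$ in $L^1(U)$.
\item[(iii)] For every compact $U\subset O_r$ there is $c_U>0$ such that $h(\cdot\,;\alpha)\ge c_UA^{r-1}$ almost everywhere on $U$, for all $A\le1$.
\end{enumerate}
\end{theorem}

Hence the cDP converges, in measure with respect to $\theta$, to a random minimal cubature rule. If two of the sets $O_r$ are nonempty, no function of $A$ alone can normalize $h(\theta;\alpha)$ on both, and (B2) fails. Since $h(\theta;\alpha)$ is the denominator of the likelihood, the region of higher rank gains posterior mass.

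\begin{theorem}[selection by rank]\label{thm:select}
Suppose {\bf M2} holds, $C_n$ has nonempty interior, and the prior density $\pi$ is positive on $K$. Let $r^*$ be the largest rank of a point of $C_n$.
\begin{enumerate}
\item[(i)] For $r<r^*$ and compact $U\subset O_r$, the posterior probability of $U$ is $O(A^{r^*-r})$ as $A\to0$.
\item[(ii)] Let $\eta_r$ be the law of $\sum_{i\le r}u_i\phi(z_i)$, where $u$ is uniform on the simplex and independent of the $z_i$. If $S_{r^*}=K$ and $b_n(\theta)\,d\theta\le C\eta_{r^*}(d\theta)$ for some $C$, then the posterior converges in total variation to
\[
\pi_0(\theta\mid\y)\propto\frac{b_n(\theta)}{\rho_{r^*}(\theta)}\,\pi(\theta)\,I(\theta\in O_{r^*}).
\]
\end{enumerate}
\end{theorem}

The domination in (ii) holds, for instance, when $d=1$, the components of $\phi$ are polynomials of degree less than $2r^*$, and the data lie in the interior of $\X$ and take at least $2r^*$ values. See Lemma \ref{lem:dom}.

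\section{Applications}\label{sec:appl}

\subsection{The four-moment model}

\subsubsection{Limiting posterior}

\citet{lee} estimate $(\mu,\sigma,\gamma,\kappa)$ using a Student base distribution. These parameters are a smooth one-to-one transformation of the first four moments, and $L_A$ is unchanged by such a transformation. Here $r=3$, and
\begin{equation}\label{eq:jac}
H_2=\sigma^2,\qquad H_3=\sigma^6(\kappa-\gamma^2-1),\qquad d\theta=2\sigma^8\,d\mu\,d\sigma\,d\gamma\,d\kappa .
\end{equation}
Define
\[
P_2(x)=(x-\mu)(x-\mu-\sigma\gamma)-\sigma^2,\qquad
\tau(x)=x-\frac{\sigma^2(\kappa-\gamma^2-1)(x-\mu)}{P_2(x)} .
\]
The three-point distributions with the given moments are indexed by $t\in\R$, and their nodes $x_i(t)$ are the solutions of $\tau(x)=t$. By Theorem \ref{thm:limit} and identity \eqref{eq:boole} below, the limiting cDP draws $t$ with density proportional to $\prod_ia(x_i(t))$. In the new coordinates,
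\[
\bar h(\mu,\sigma,\gamma,\kappa)=\frac2{\kappa-\gamma^2-1}\int\prod_{i=1}^3a(x_i(t))\,dt .
\]

A Student density with $\nu$ degrees of freedom, location $\mu_0$ and scale $\sigma_0$ can be written as $a(x)=C_\nu s^\nu|\zeta-x|^{-\nu-1}$. Here $s=\sigma_0\sqrt\nu$, $\zeta=\mu_0+\mathrm{i}s$ and $C_\nu=1/B(\nu/2,1/2)$. Since $\prod_i(\zeta-x_i(t))=P_2(\zeta)(\tau(\zeta)-t)$, the variable $t$ is again Student with $\nu$ degrees of freedom. Integrating it out gives
\[
\pi_0(\mu,\sigma,\gamma,\kappa\mid\y)\propto(\kappa-\gamma^2-1)\,|P_2(\zeta)|^{\nu+1}\,\{\operatorname{Im}\tau(\zeta)\}^{\nu}\;b_n\,\pi ,
\]
where $b_n$ and $\pi$ are densities in $(\mu,\sigma,\gamma,\kappa)$. The limiting posterior can thus be computed by reweighting Bayesian bootstrap draws with an elementary function.

\subsubsection{Computation for positive total mass}

The importance sampler of \citet{lee} for this model requires values of $h(\theta;\alpha)$. Theorem \ref{thm:rep} supplies them without density estimation.
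\begin{enumerate}
\item Draw $N_A$ from \eqref{eq:N} and $X$ from $\bar\alpha$, and compute $c$ from \eqref{eq:c}.
\item If $c$ is not admissible, record the weight $0$. Otherwise record $F_{\theta,A}$ and $W_{\theta,A}$ from \eqref{eq:W}.
\item Repeat, and multiply the average weight by $A^{r-1}$.
\end{enumerate}
Apart from truncation of the series, the estimator is unbiased. Its relative variance stays bounded as $A\to0$, by Theorem \ref{thm:rep} (ii) and (iii). The recorded measures are a weighted sample from the cDP and satisfy the constraint exactly. By the identity of \citet{debruijn}, $Q$ is the Pfaffian of the matrix with entries $(l-j)\sum_iw_i^2x_i^{j+l-1}$, $0\le j,l<2r$, so its cost is linear in the number of atoms.

\subsection{A model that omits the third moment}

Let $\X=[-1,1]$ and $\phi(x)=(x,x^2,x^4)$, and write $\theta=(m_1,m_2,m_4)$.

\begin{corollary}\label{cor:incons}
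Let $\bar\alpha$ be uniform on $[-1,1]$, let $y_1,y_2,\dots$ be i.i.d.\ from $\bar\alpha$, and let $\pi$ be any positive prior density on $K$. Almost surely, for all large $n$, the posterior converges in total variation as $A\to0$ to a distribution carried by the set
\begin{equation}\label{eq:bad}
m_4-m_2^2>(m_2-m_1^2)\Big(\frac{1-m_2}{1-|m_1|}\Big)^2 .
\end{equation}
This set is at a positive distance from the true value $(0,1/3,1/5)$.
\end{corollary}

The true value is rejected because a two-point distribution shares its three moments. If the third moment is restored, every interior point of $K$ has rank $3$. Theorem \ref{thm:select} (ii) then gives a limiting density that is positive almost everywhere on $C_n$.

\section{Discussion}

A Dirichlet process with small total mass meets a moment constraint with as few atoms as possible. For consecutive power moments this number does not depend on the parameter, and the limiting posterior is an explicit reweighting of the Bayesian bootstrap. For other moment functions, each additional atom multiplies the marginal likelihood inside the hull of the data by a factor of order $1/A$. A small total mass is then a strongly informative choice.

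These results concern fixed data, and they do not assert inconsistency for fixed $A$ as $n\to\infty$. Theorem \ref{thm:rank} is proved for compact sample spaces and in $L^1$. It remains to extend it to polynomial moments on $\R^d$, where a vanishing atom far from the origin can carry part of the highest moments.

\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs of Lemma \ref{lem:palm} and Theorem \ref{thm:rep}}

We write $[A]_r=A(A+1)\cdots(A+r-1)$.

\begin{proof}[Proof of Lemma \ref{lem:palm}]
Draw $x_1,\dots,x_r$ independently from $F$. On the set where they are distinct, their marginal law is $(A^r/[A]_r)\prod_i\bar\alpha(dx_i)$. Given such values, $F\sim\D_{\alpha+\sum\delta_{x_i}}$. Thus $F=\sum_iw_i\delta_{x_i}+(1-|w|)F'$, where $|w|=\sum_iw_i$, the vector $w$ has density $[A]_r(1-|w|)^{A-1}$, and $F'\sim\D_\alpha$ is independent of $w$.

Given $F$, the draws produce a specified set $I$ of $r$ atoms with probability $r!\prod_{i\in I}w_i$. Dividing by this probability shows that $\E\sum_I\Phi(F_I,F-F_I)$ equals
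\begin{equation}\label{eq:palm}
\frac{A^r}{r!}\int_{|w|<1}\E\,\Phi\Big(\sum_iw_i\delta_{x_i},(1-|w|)F'\Big)(1-|w|)^{A-1}\prod_{i=1}^r\frac{dw_i}{w_i}\,\bar\alpha(dx_i).
\end{equation}
Substitute $w=(1-R)u$. Then $\prod_idw_i/w_i=(1-R)^{-1}dR\,du/\prod_iu_i$, and $AR^{A-1}$ is the density of $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
For a discrete measure put $p_I=\Delta(x_I)^2\prod_{i\in I}w_i$, so that $Q=\sum_Ip_I^2$. By the Cauchy--Binet formula, $\sum_Ip_I$ is the Hankel determinant $H_r$ of its moments. In particular, $0<Q(F)<\infty$ almost surely under $\D_\alpha$.

\medskip\noindent\emph{Part (i), $k=2r-1$.}
On $\{x_1<\dots<x_r,\ w_i>0\}$, consider the map $(w,x)\mapsto c$ given by $c_l=\sum_iw_ix_i^l$, $0\le l\le2r-1$. It is a bijection onto the admissible vectors, by existence and uniqueness of the Gauss rule. Its Jacobian is $\prod_iw_i$ times a confluent Vandermonde determinant, and has absolute value $\Delta(x)^4\prod_iw_i$. Hence the map is a diffeomorphism, and
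\[
\Big(\Delta(x)^2\prod_iw_i\Big)^2\prod_i\frac{dw_i\,dx_i}{w_i}=dc_0\cdots dc_{2r-1}.
\]
Let $\Psi\ge0$ be measurable, and apply \eqref{eq:palm} with $\Phi=p_I^2\Psi(F)/Q(F)$. These terms sum to $\Psi(F)$, and ordering the nodes cancels $r!$. We obtain
\[
\E\Psi(F)=A^r\int(1-c_0)^{A-1}\prod_ia(x_i)\;\E\,\frac{\Psi}{Q}\big(G_c+(1-c_0)F'\big)\,dc ,
\]
where the integral is over admissible $c$ with $c_0<1$. Put $R=1-c_0$. For fixed $R$ and $F'$, make the translation $\theta=(c_1,\dots,c_k)+Rg(F')$. If $c$ is admissible, so is $\theta$. Therefore
\[
\E\Psi(F)=\int_\Theta A^{r-1}\E[W_{\theta,A}\Psi(F_{\theta,A})]\,d\theta .
\]
By construction $F_{\theta,A}$ is a probability measure with $g(F_{\theta,A})=\theta$, so this is a disintegration.

\medskip\noindent\emph{Part (i), $k=2r-2$.}
We apply the odd case with $2r-1$ moments and integrate out the last one. For fixed $N_A$, this is integration over $c_{2r-1}\in\R$.

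Let $\ell$ be the linear functional with $\ell(x^l)=c_l$, and let $P_0,\dots,P_r$ be its monic orthogonal polynomials. The Gauss nodes are the zeros of
\[
P_r(x)=(x-t)P_{r-1}(x)-\lambda P_{r-2}(x),\qquad t=\frac{\ell(xP_{r-1}^2)}{\ell(P_{r-1}^2)},\quad\lambda=\frac{\ell(P_{r-1}^2)}{\ell(P_{r-2}^2)}>0 .
\]
On the right side only $t$ depends on $c_{2r-1}$. Since $\ell(P_{r-1}^2)=H_r(c)/H_{r-1}(c)$, we have $dc_{2r-1}=\{H_r(c)/H_{r-1}(c)\}\,dt$.

Let $\tau(x)=x-\lambda P_{r-2}(x)/P_{r-1}(x)$. The zeros of $P_{r-1}$ divide $\R$ into $r$ open intervals. By interlacing, $\tau$ increases from $-\infty$ to $\infty$ on each of them, with $\tau'\ge1$. The nodes $x_i(t)$ are the solutions of $\tau(x)=t$, one in each interval. The Radau rule through $x$ is thus the rule with $t=\tau(x)$. The coefficient of $x^{r-1}$ in $P_r$ shows that $\sum_ix_i'(t)=1$. This gives Boole's identity
\begin{equation}\label{eq:boole}
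\int f(t)\,dt=\sum_i\int f(t)x_i'(t)\,dt=\int f(\tau(x))\,dx,\qquad f\ge0 .
\end{equation}
Apply it with $f$ equal to $\prod_ia(x_i(t))$ times $\Psi/Q$. On the right side one node is $x$, and its factor $a(x)\,dx$ is the law of $X$. The remaining factors are those in \eqref{eq:W}.

\medskip\noindent\emph{Part (ii).}
Let $A\le A_0$ and suppose $W_{\theta,A}>0$. For the atoms of $F_{\theta,A}$, put $v_j=w_j(1+x_j^2)^{r-1}$. Because $2r-2\le k$, the sum $V=\sum_jv_j\ge1$ is an affine function of $\theta$. From $(x-x')^2\le(1+x^2)(1+x'^2)$ we get $p_I\le\prod_{i\in I}v_i$. H\"older's inequality now gives
\[
H_r(\theta)^3=\Big(\sum_Ip_I\Big)^3\le Q\,\Big(\sum_Ip_I^{1/2}\Big)^2\le Q\,\Big(\sum_jv_j^{1/2}\Big)^{2r}.
\]
Since $v_j\le V\min(1,v_j)$, the last sum is at most $V^{1/2}(r+B)$, where
\[
B=\sum_{j\ge1}\min\big\{1,\,e^{-T_j/A_0}(1+z_j^2)^{r-1}\big\}^{1/2}.
\]
In the even case, $P_{r-1}$ minimizes $\ell(P^2)$ among monic polynomials of its degree, so $H_r(c)/H_{r-1}(c)\le c_{2r-2}\le V$. In both cases,
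\[
W_{\theta,A}\le\max(1,\|a\|_\infty)^r\,V^{r+1}H_r(\theta)^{-3}\,(r+B)^{2r}.
\]
The variable $B$ sums a function with values in $[0,1]$ over the Poisson process $\{(T_j,z_j)\}$, and
\[
\E B=A_0\int\{2+(r-1)\log(1+x^2)\}\,a(x)\,dx<\infty .
\]
By the exponential formula, $\E e^B\le\exp\{(e-1)\E B\}<\infty$. This proves (ii).

\medskip\noindent\emph{Part (iii).}
Almost surely, $T_j/j\to1$ and $\log(1+|z_j|)/j\to0$. Hence $\sum_je^{-T_j/A_0}(1+|z_j|)^l<\infty$ for all $l$ and $A_0$. It follows that $N_A$ is continuous in $A\in[0,\infty)$ in total variation, and that its moments are continuous. So $c$ is continuous in $(\theta,A)$.

The nodes and weights of $G_c$ are continuous at every admissible $c$, provided in the even case that $P_{r-1}(X)\ne0$. The bound $p_I\le\prod_{i\in I}v_i$ and the summability above make $Q(F_{\theta,A})$ continuous there as well, and it is positive. The boundary of the admissible set lies in $\{H_r=0\}$. Thus $W_{\theta,A}\Psi(F_{\theta,A})$ is continuous at a given $(\theta,A)$ unless $H_r(c)=0$, or $c$ is admissible and $P_{r-1}(X)=0$.

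The second event is null, since $X$ is independent of $c$ and has a density. The first is impossible if $A=0$. If $A>0$, condition on $N_A/R$. Then $H_r(c)$ is a polynomial in $R$ that equals $H_r(\theta)>0$ at $R=0$, and $R$ has a density, so this event is null too. Continuity of the expectation follows from (ii) and dominated convergence.

Finally, given $N_A/R$, the vector $c$ is admissible for all small $R$. Hence $W_{\theta,A}>0$ with positive probability, and at $A=0$ this holds almost surely.
\end{proof}

\section{Proofs of Theorem \ref{thm:post} and Corollary \ref{cor:diffuse}}

We need two lemmas. Recall the law $\eta_r$ from Theorem \ref{thm:select}, and define the random affine map
\[
J_A(\theta)=(1-R)\theta+g(N_A).
\]
Under {\bf M1} or {\bf M2}, it converges almost surely to the identity as $A\to0$.

\begin{lemma}\label{lem:compare}
Suppose {\bf M1} or {\bf M2} holds. Let $A\le1$, and let $r$ be any positive integer.
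\begin{enumerate}
\item[(i)] For every Borel set $E$,
\[
\D_\alpha\{g(F)\in E\}\ge\frac{A^{r-1}}{(r-1)!}\int\E\big[(1-R)^{r-1}I(J_A(\theta)\in E)\big]\,\eta_r(d\theta).
\]
\item[(ii)] If $C_n$ has nonempty interior, then $h(\cdot\,;\alpha+nF_n)$ has a version that is bounded by $n\|b_n\|_\infty$ and converges to $b_n$ off the boundary of $C_n$ as $A\to0$.
\item[(iii)] If in addition $r\le n$ and $b_n(\theta)\,d\theta\le C\eta_r(d\theta)$, then for every $E$,
\[
A^{r-1}\D_{\alpha+nF_n}\{g(F)\in E\}\le Cn(r-1)!\;\D_\alpha\{g(F)\in E\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma \ref{lem:palm} with $\Phi=r!\,I(g(F)\in E)\prod_{i\in I}w_i$, and use $r!\sum_I\prod_{i\in I}w_i\le1$.

A draw from $\D_{\alpha+nF_n}$ is a mixture of independent draws from $\D_\alpha$ and $\D_{nF_n}$, with an independent $\mathrm{Beta}(A,n)$ weight on the first. The density of $\mathrm{Beta}(A,n)$ relative to $\mathrm{Beta}(A,1)$ is $e_A(1-R)^{n-1}$, where $e_A=[A+1]_{n-1}/(n-1)!$. Thus
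\begin{equation}\label{eq:num}
\D_{\alpha+nF_n}\{g(F)\in E\}=e_A\int\E\big[(1-R)^{n-1}I(J_A(\theta)\in E)\big]\,b_n(\theta)\,d\theta .
\end{equation}
The corresponding density is $e_A\E[(1-R)^{n-1-k}b_n(J_A^{-1}(\theta))]$. Since $n\ge k+1$, $e_A\le n$ and $e_A\to1$, bounded convergence gives (ii). Comparing \eqref{eq:num} with (i) gives (iii).
\end{proof}

\begin{lemma}\label{lem:dom}
Let $\X\subset\R$, and let the components of $\phi$ be polynomials of degree less than $2r$ that are linearly independent together with the constant $1$. Suppose that the data take at least $2r$ values, and that $\bar\alpha$ has a density $a$ bounded away from zero on $[\min y_i,\max y_i]$. Then $b_n(\theta)\,d\theta\le C\eta_r(d\theta)$ for some $C$.
\end{lemma}

\begin{proof}
An inequality between measures is preserved by affine maps, so we may take $\phi(x)=(x,\dots,x^{2r-1})$. By the Jacobian computed above, $\eta_r$ has density
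\[
r!\,(r-1)!\,\frac{\prod_ia(x_i)}{\Delta(x)^4\prod_iu_i}
\]
at an admissible $\theta$ with Gauss rule $\sum_iu_i\delta_{x_i}$. An interior point of $C_n$ is the moment vector of a distribution supported on the whole sample. It is therefore admissible, and its Gauss nodes lie in $[\min y_i,\max y_i]$. So this density is bounded away from zero in the interior of $C_n$, while $b_n$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Lemmas \ref{lem:dom} and \ref{lem:compare} (iii) give $A^{r-1}L_A\le Cn(r-1)!$ almost everywhere. By Theorem \ref{thm:limit} and Lemma \ref{lem:compare} (ii), $A^{r-1}L_A\to b_n/\bar h$ almost everywhere on $\Theta$. Hence $A^{r-1}L_A\pi\to b_n\pi/\bar h$ in $L^1$. The limit has a positive integral because $\int_{C_n}\pi>0$, so the normalized densities converge as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:diffuse}]
For odd $k$ the nodes do not depend on $s$, and the claim follows from continuity of $a$. For even $k$ we have
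\[
s^{r-1}H_r(\theta)H_{r-1}(\theta)\,\bar h_s(\theta)=\E\prod_{i=1}^{r-1}a(x_i/s),
\]
where $x_1,\dots,x_{r-1}$ are the other nodes of the Radau rule through $sX$. As $s\to\infty$, we have $|\tau(sX)|\to\infty$ almost surely, and these nodes converge to the zeros of $P_{r-1}$. By bounded convergence, the right side tends to $a(0)^{r-1}$.

The transformation from $(\mu,\sigma,\gamma,\kappa)$ to the moments is triangular with diagonal derivatives $1$, $2\sigma$, $\sigma^3$ and $\sigma^4$. Together with $H_1=1$ and \eqref{eq:jac}, this gives the four measures.
\end{proof}

\section{Proofs of Theorems \ref{thm:rank} and \ref{thm:select} and Corollary \ref{cor:incons}}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
\emph{Existence of the density.}
Let $E$ be a null set. Apply Lemma \ref{lem:palm} with $r=k+1$ to the indicator that $g(F)\in E$ and that the points $\phi(x_i)$, $i\in I$, are affinely independent. The right side is zero, by integration over $u$. The atoms of $F$ are almost surely dense in $\X$, so such a set $I$ exists almost surely. Hence $\D_\alpha\{g(F)\in E\}=0$.

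\medskip\noindent\emph{The set $Z$.}
Let $\mathcal P_r$ be the product of the closed simplex with $\X^r$, and let $\varphi_r(u,x)=\sum_iu_i\phi(x_i)$. Then $\mathcal P_r$ is a polytope and $\varphi_r(\mathcal P_r)=S_r$. For each $r\le k+1$ and each closed face of $\mathcal P_r$, including $\mathcal P_r$ itself, consider the points at which the derivative of $\varphi_r$ along that face has rank less than $k$. Let $Z$ be the union of their images. It is compact, and it is null by Sard's theorem.

Let $\theta\in S_r\setminus Z$. A preimage $q$ of $\theta$ lies in the relative interior of some face, and $\varphi_r$ is a submersion at $q$ along that face. Fix an interior point $q^\circ$ of $\mathcal P_r$. For small $\epsilon>0$, the implicit function theorem gives $q'$ in the same face with $\varphi_r((1-\epsilon)q'+\epsilon q^\circ)=\theta$. So $\theta$ has an interior preimage. At that point $\varphi_r$ is a submersion, and the density of $(u,z_1,\dots,z_r)$ is continuous and positive. Therefore
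\begin{equation}\label{eq:minor}
\eta_r\text{ dominates a positive multiple of Lebesgue measure near each }\theta\in S_r\setminus Z .
\end{equation}
In particular, $S_r\setminus Z$ and $O_r$ are open.

\medskip\noindent\emph{Part (i).}
Fix a compact $U\subset O_r$. Put $\delta=\operatorname{dist}(U,S_{r-1})/\operatorname{diam}K$ if $r\ge2$, and $\delta=1$ if $r=1$. If $r-1$ points carry mass $1-e$ under a distribution $F$, then $g(F)$ is within $e\operatorname{diam}K$ of $S_{r-1}$. Hence
\begin{equation}\label{eq:spread}
g(F)\in U\quad\Longrightarrow\quad F\text{ has mass at least }\delta\text{ outside any }r-1\text{ points}.
\end{equation}
For $G=\sum_{i\le r}u_i\delta_{x_i}$ with $g(G)\in U$, this gives $\min_iu_i\ge\delta$. So $\Lambda_r\circ g^{-1}$ is locally finite on $O_r$. It is absolutely continuous there, since $\varphi_r$ is a submersion on $\varphi_r^{-1}(O_r)$. The disintegration therefore exists, and $\rho_r$ is the density of $\Lambda_r\circ g^{-1}$. This measure dominates a multiple of $\eta_r$, so $\rho_r>0$ almost everywhere by \eqref{eq:minor}.

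\medskip\noindent\emph{Part (ii).}
Put $\epsilon=\delta/(2r)$. Consider the event that $g(F)\in U$ and the $r$th largest weight of $F$ is less than $\epsilon$. By \eqref{eq:spread}, atoms of weight less than $\epsilon$ then have total mass at least $\delta$. Given such an $F$, a sample of size $r+1$ has no ties with probability at least $(\delta-r\epsilon)^{r+1}=(\delta/2)^{r+1}$. The unconditional probability of no ties is $A^{r+1}/[A]_{r+1}\le A^r$. So this event has probability $O(A^r)$.

Let $f$ be measurable, with $|f|\le1$ on $U$ and $f=0$ elsewhere. Apply Lemma \ref{lem:palm} to $\Psi(F)f(g(F))$ times the indicator that $I$ indexes the $r$ largest weights and that all of them are at least $\epsilon$. Uniformly in $f$, we obtain
\[
A^{1-r}\E[\Psi(F)f(g(F))]
=\int_{\min u_i>\epsilon}\E\Big[\frac{\chi\,\Psi((1-R)G+N_A)}{1-R}\,f(J_A(g(G)))\Big]\Lambda_r(dG)+O(A).
\]
Here $\chi$ is the indicator that $(1-R)\min_iu_i$ is at least $\epsilon$ and exceeds every weight of $N_A$.

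The measure $\Lambda_r$ is finite on $\{\min u_i>\epsilon\}$. The fraction in the integrand is bounded by $\|\Psi\|_\infty/\epsilon$ and converges almost surely to $\Psi(G)$. We may thus replace it by $\Psi(G)$, with an error that is $o(1)$ uniformly in $f$.

Consider the image under $g$ of the finite signed measure $I(\min u_i>\epsilon)\Psi\,d\Lambda_r$. Let $\psi\in L^1$ be its density on $O_r$, extended by zero. By \eqref{eq:spread}, $\psi(\theta)=\int\Psi\,d\Lambda_{r,\theta}$ for almost every $\theta\in U$. Almost surely, $J_A^{-1}(U)\subset O_r$ for all small $A$, and then
\[
\Big|\int_{\min u_i>\epsilon}\Psi(G)f(J_A(g(G)))\,\Lambda_r(dG)-\int f\psi\,d\theta\Big|
\le\big\|(1-R)^{-k}\,\psi\circ J_A^{-1}-\psi\big\|_1 .
\]
The right side tends to zero because affine maps act continuously on $L^1$. The left side is always bounded by a constant independent of $f$ and $A$. By bounded convergence, $A^{1-r}\E[\Psi(F)f(g(F))]\to\int f\psi\,d\theta$ uniformly in $f$. Taking the supremum over $f$ proves (ii).

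\medskip\noindent\emph{Part (iii).}
By \eqref{eq:minor}, there are $c>0$ and a neighborhood $U'$ of $U$ on which $\eta_r$ is at least $c$ times Lebesgue measure. Since $|g(N_A)|\le R\sup_\X|\phi|$, there is $R_0\in(0,1)$ such that $J_A^{-1}(U)\subset U'$ whenever $R\le R_0$. This event has probability $R_0^A\ge R_0$. As $r-1\le k$, Lemma \ref{lem:compare} (i) gives
\[
h(\theta;\alpha)\ge\frac{cA^{r-1}}{(r-1)!}\,\E\big[(1-R)^{r-1-k}I(R\le R_0)\big]\ge\frac{cR_0}{(r-1)!}\,A^{r-1}
\]
almost everywhere on $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
The set $S_{r^*-1}$ is closed, and $C_n\subset S_{r^*}$ is the closure of its interior. So the interior of $C_n$ meets $O_{r^*}$, and the intersection contains a closed ball $U^*$. By Theorem \ref{thm:rank} and Lemma \ref{lem:compare} (ii), $A^{r^*-1}L_A\to b_n/\rho_{r^*}$ in measure on $O_{r^*}$. Fatou's lemma gives
\[
\liminf_{A\to0}A^{r^*-1}\int L_A\pi\,d\theta\ge\int_{U^*}\frac{b_n\pi}{\rho_{r^*}}\,d\theta>0 .
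\]
For compact $U\subset O_r$, Theorem \ref{thm:rank} (iii) and Lemma \ref{lem:compare} (ii) give $L_A\le n\|b_n\|_\infty A^{1-r}/c_U$ almost everywhere on $U$. These two bounds prove (i).

For (ii), note that $r^*\le k+1\le n$. Thus $A^{r^*-1}L_A$ is uniformly bounded by Lemma \ref{lem:compare} (iii). It tends to zero in measure on $O_r$ for $r<r^*$, and the sets $O_1,\dots,O_{r^*}$ cover $K$ up to a null set. Dominated convergence and normalization complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:incons}]
A distribution on $[-1,1]$ with at least three support points has a three-node Gauss rule in $[-1,1]$ with the same first five moments. Hence $S_3=K$.

We next determine $S_2$. Let $\theta\in K$ with $m_2>m_1^2$. The two-point distributions on $\R$ with moments $m_1,m_2$ are indexed by the sum $s\in\R$ of their nodes. The nodes are the zeros of
\[
P(x)=x^2-sx+sm_1-m_2 .
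\]
Since $P(m_1)<0$, they lie in $[-1,1]$ exactly when $P(\pm1)\ge0$, that is, when
\[
-\frac{1-m_2}{1+m_1}\le s\le\frac{1-m_2}{1-m_1}.
\]
At the nodes, $x^2-sx$ is constant, so the fourth moment is $m_2^2+s^2(m_2-m_1^2)$. As $|s|$ ranges over $[0,(1-m_2)/(1-|m_1|)]$, the point $\theta$ has rank $3$ exactly when \eqref{eq:bad} holds.

At the true value, the left side of \eqref{eq:bad} is $4/45$ and the right side is $4/27$. So the inequality fails in a neighborhood of the true value. At the point
\[
\tfrac14\phi(-1)+\tfrac12\phi(0)+\tfrac14\phi(1)=(0,\tfrac12,\tfrac12),
\]
the two sides are $1/4$ and $1/8$, so it holds in a neighborhood. The data are almost surely distinct, interior and dense in $[-1,1]$. Hence $C_n$ meets this last neighborhood for all large $n$, and $r^*=3$. Lemma \ref{lem:dom} with $r=3$ gives the domination required in Theorem \ref{thm:select} (ii), and the result follows.
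\end{proof}

\end{document}
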